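\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Windowed File Downloading Under Interference: The Erlang and Gordon--Newell Formulas as Exact Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well optimal throughput can be approximated in polynomial time for two classes of wireless networks whose users wait for their downloads. Each user has at most $K$ files outstanding on a fixed route of $h$ hops. Every slot, a controller picks a transmission mode from an arbitrary given list, subject to an average power constraint. First, suppose the hops use separate bands (automatic when $h=1$), and file sizes and idle times are i.i.d.\ with arbitrary finite-mean distributions. Unless P${}={}$NP, the best approximation ratio equals the throughput of a closed product-form network with $K$ customers, $h$ unit-rate servers, and delay $K$. For one hop, this is one minus the Erlang loss probability with $K$ servers and load $K$. Next, suppose the hops interfere arbitrarily and users are never idle. The best ratio is then $K/(K+h-1)$. In both cases, a randomized policy that uses only mean values comes arbitrarily close to the ratio in long-run average.
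\end{abstract}

\section{Introduction}

Consider a wireless network that carries files to $N$ users, each over a fixed route of $h$ hops. Time is slotted. Every user runs $K$ \emph{sessions}. A session requests a file, waits for it, rests, and requests again. Specifically, a file of $B\geq1$ packets whose last packet arrives in slot $t$ is followed by $I\geq0$ idle slots, and the next file is ready at hop 1 in slot $t+I+1$. The pairs $(B,I)$ are independent across files, sessions, and users. For user $n$ they have a common distribution with finite means $\overline B_n$ and $D_n$. Every session has a file ready in slot 0.

On each slot a controller picks a \emph{mode} $\alpha$ from a given list $\mathcal A$, which describes the interference constraints. For each user $n$ and hop $j$, it also selects at most one packet waiting at that hop. The packet crosses with probability $\phi_{nj}(\alpha)$, independently of everything else, and otherwise stays where it is. Mode $\alpha$ spends power $p(\alpha)\geq0$, and some mode spends none. A packet delivered to user $n$ earns $c_n>0$. Let $\OPT$ be the supremum of the expected $\liminf$ time average reward, over all policies whose $\limsup$ time average power is at most $\beta\geq 0$ with probability 1.

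The network is called \emph{tiered} if $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_h$, the probability $\phi_{nj}$ depends only on the component $\alpha_j$, and $p(\alpha)=\sum_jp_j(\alpha_j)$. This models hops on separate bands, with arbitrary interference inside each band. Every single-hop network is tiered.

Wei and Neely \cite{wei} study the case $K=h=1$ with memoryless files, geometric idle times of mean $1/\lambda$, and the freedom to serve any $M$ users at once. They solve the one-user problem and propose a multi-user heuristic built on the ratio $\overline B\phi/(1+\phi/\lambda)$, where $\phi$ is the file completion probability. The heuristic is proved optimal in a special case. They point to $K$ outstanding files as the general model, and their simulations suggest that the file size distribution matters little.

This raises a basic question. When traffic does not react to service, max-weight scheduling achieves full throughput and only needs to scan the mode list \cite{tass}\cite{neely}. How much can be guaranteed efficiently when users wait for their files? The answer is given by
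\begin{equation}\label{eq:chi}
\chi(y)=\frac{\sum_{i=0}^{K-1}\binom{K+h-2-i}{h-1}y^i/i!}{\sum_{i=0}^{K}\binom{K+h-1-i}{h-1}y^i/i!}.
\end{equation}
This is the classical throughput of $K$ customers that circulate through $h$ unit-rate exponential servers and a delay of length $y$. Define a \emph{$\rho$-approximation} as a polynomial time algorithm that returns a number between $\rho\,\OPT$ and $\OPT$.

\begin{theorem}\label{thm:main}
Fix $K,h\geq1$ and $\epsilon>0$.

(a) Tiered networks have a $\chi(K)$-approximation. They have no $(\chi(K)+\epsilon)$-approximation unless P${}={}$NP.

(b) Networks with zero idle times, tiered or not, have a $\chi(0)$-approximation, where $\chi(0)=K/(K+h-1)$. They have no $(\chi(0)+\epsilon)$-approximation unless P${}={}$NP.

In each case, a policy computed in polynomial time from the means meets the power constraint and earns at least $(\rho-\epsilon)\OPT$ with probability 1, where $\rho$ is the stated ratio.
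\end{theorem}

The result has the following features:
\begin{itemize}
\item For $h=1$, the threshold $\chi(K)$ is one minus the Erlang loss probability $(K^K/K!)/\sum_{i\leq K}K^i/i!$.
\item The throughput of the policy in (a) depends on the distributions only through their means. For $K=h=1$ it is the ratio used in \cite{wei}, up to an arbitrarily small added delay.
\item The hardness in (b) persists under any fixed finite-mean idle distribution, including a geometric one.
\end{itemize}
The hardness proof uses the freedom to design the mode list, so it does not apply to the $M$-out-of-$N$ constraint of \cite{wei}. The hard instances for (a) have constant idle times that differ widely between users.

Prior work on closed networks derives \eqref{eq:chi} \cite{gordon}\cite{posner}\cite{kelly} and uses such formulas to model window flow control \cite{reiser}. The Erlang constant appears in \cite{levi} as the guarantee of a static admission rule for loss systems. Work in \cite{huang} combines windows with randomized link scheduling to bound throughput and delay in multi-hop networks. These works analyze particular policies. Theorem \ref{thm:main} shows that the formula limits every polynomial time algorithm.

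Complexity results are known for restless bandits and queueing network control \cite{papa}, and for low-delay scheduling in models where finding one good schedule is already hard \cite{shah}. The closest work is on combinatorial blocking bandits \cite{atsidakou}, which corresponds to $K=h=1$ with one-packet files. It proves a greedy guarantee of $1/2$ and NP-hardness above $1-1/e$. At that corner $\chi(K)=1/2$. The current paper treats all window sizes and route lengths. For static coverage problems, tight thresholds given by Poisson expectations are proved in \cite{feige}\cite{barman}.

Several techniques are borrowed. The insensitivity of preemptive last-come-first-served queues is classical \cite{kelly}, and their emulation in slotted time is used for fixed-size packets in \cite{elgamal}. The convexity and supermodularity arguments are of the kind in \cite{shanthi}\cite{weber}. The reduction adapts the partition gadgets of \cite{feige}\cite{barman} and pads questions with dummies as in \cite{kilian}. Its averaging over time scales resembles the local repetition lemma of \cite{ghosts}.

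\section{Single user scenario}

This section treats one user. A packet selected at hop $j$ succeeds with a fixed probability $s_j>0$, independently over slots. Write $s=(s_1,\ldots,s_h)$ and omit the index $n$.

\subsection{The reference network}

For $D\geq0$ define (with $0^0=1$):
\begin{align*}
G_k(s,D)&=\sum_{k_0+\cdots+k_h=k}\frac{D^{k_0}}{k_0!}\prod_{j=1}^hs_j^{-k_j},\\
X(s,D)&=G_{K-1}(s,D)/G_K(s,D).
\end{align*}
Since $G_K\geq G_{K-1}/s_j$, setting $X=0$ when some $s_j=0$ makes $X$ continuous. It is symmetric in $s$, and
\begin{equation}\label{eq:scale}
X(\one,y)=\chi(y),\qquad X(cs,D/c)=cX(s,D)\quad(c>0).
\end{equation}

The \emph{reference network} has $K$ customers that circulate in continuous time through $h$ first-come-first-served exponential servers with rates $s_j$, followed by a constant delay $D$. We use the following classical fact \cite{gordon}\cite{posner}\cite{kelly}: this network has a stationary version with throughput $X(s,D)$, and its long-run throughput from any initial state is $X(s,D)$ with probability 1.

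\begin{lemma}\label{lem:concave}
$X(s,D)$ is nondecreasing and concave in $s\in[0,\infty)^h$, and nonincreasing in $D$.
\end{lemma}
\begin{IEEEproof}
Start all customers at server 1. The time of the $a$-th departure from server $j$ satisfies
\[ \tau_j(a)=\max\{\tau_{j-1}(a),\tau_j(a-1)\}+E_{aj}/s_j. \]
Here the $E_{aj}$ are unit exponentials and $\tau_j(0)=0$. Also $\tau_0(a)=0$ for $a\leq K$, and $\tau_0(a)=\tau_h(a-K)+D$ otherwise. By induction, $\tau_h(a)$ is convex and nondecreasing in $(1/s_1,\ldots,1/s_h,D)$. So is $1/X=\lim_a\tau_h(a)/a$. This gives monotonicity.

It also shows that $\xi(s,\nu)=X(s,1/\nu)$ has a convex reciprocal on the positive orthant, so the set $\{\xi\geq1\}$ is convex. By \eqref{eq:scale}, $\xi$ is homogeneous of degree one. For points $u$ and $v$, the point $(u+v)/(\xi(u)+\xi(v))$ is a convex combination of $u/\xi(u)$ and $v/\xi(v)$. Hence $\xi(u+v)\geq\xi(u)+\xi(v)$, and $\xi$ is concave. Boundary cases follow by continuity.
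\end{IEEEproof}

\subsection{A slotted stack algorithm}

Assume for now that outcomes on different hops are independent. Selections are made before outcomes are seen, and a hop selects at most one packet per slot. We may therefore draw in advance an independent sequence of outcomes for each file and hop. Let $W_j\geq1$ be the number of selections a file needs to cross hop $j$ completely, so $\E[W_j]=\overline B/s_j$.

Let $W_0=I+Z$, where the controller draws $Z$ independently from the geometric distribution on $\{0,1,\ldots\}$ with mean $\eta>0$. The \emph{word} of the file is
\[ 1^{W_1}2^{W_2}\cdots h^{W_h}0^{W_0}, \]
where exponents denote repeated letters. Words are i.i.d.\ over files and sessions.

Each session reads the words of its files in order, one letter at a time, after first reading a single initial letter 0. A session whose next letter is $j\geq1$ sits in \emph{stack} $j$. It is pushed on top when the first $j$ of a word becomes its next letter, and it is removed when it reads the last $j$ of that word. A session is \emph{free} if its next letter is 0 or it is on top of its stack.

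\begin{Alg}\label{alg:one}~
\begin{itemize}
\item At the start of each slot, give one turn to each of the sessions $1,\ldots,K$, in this order. A session that is free on its turn reads one letter.
\item Then, for each hop $j$, find the highest session in stack $j$ whose file (the one for its current word) has not completely crossed hop $j$. Select a packet of that file.
\end{itemize}
\end{Alg}

\begin{lemma}\label{lem:causal}
When a session enters stack $j$, its whole file is waiting at hop $j$. The file completely crosses hop $j$ before the slot in which the session leaves stack $j$. The algorithm can be run without advance knowledge of the words.
\end{lemma}
\begin{IEEEproof}
Consider a visit of session $k$ to stack $j$ that starts in slot $t$ and ends in slot $t'$. Call $W_j$ its \emph{work}. A visit directly above it, from slot $u$ to slot $u'$, starts and ends on turns of the same other session. It therefore blocks exactly $u'-u$ turns of $k$. Session $k$ reads a letter on all its other turns in slots $t+1,\ldots,t'$. By induction on the nesting, $t'-t$ equals the total work of this visit and all visits nested above it.

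We prove the first two claims together by induction on time. Suppose the file has not crossed by the end of slot $t'-1$. Then in each of the slots $t,\ldots,t'-1$, hop $j$ selected this file or the file of a nested visit. These files received fewer selections than their total work $t'-t$, a contradiction. The file is therefore ready at hop $j+1$ in slot $t'$. If $j=h$, the next file is ready by slot $t'+I$, and the session enters stack 1 in slot $t'+W_0\geq t'+I$.

To run the algorithm, the controller only needs to know whether the current run of equal letters has just ended. For a letter $j\geq1$, either the file has crossed and $W_j$ is known, or it has not and the run continues by the above. For the letter 0, either the next file is ready and $W_0$ is known, or it is not and the run continues.
\end{IEEEproof}

\subsection{Performance theorem}

\begin{theorem}\label{thm:single}
With independent hops, Algorithm \ref{alg:one} delivers $X(s,(D+\eta)/\overline B)$ packets per slot in the long run, with probability 1.
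\end{theorem}
\begin{IEEEproof}
The \emph{position} of a session is the nonempty unread suffix of its current word. Let $\mu(\omega)$ be the probability that a fresh word ends with $\omega$. A \emph{read} deletes the first letter and draws a fresh word if nothing remains. The one-letter positions have total weight 1, and
\[ \mu(\omega)=\Pr[\text{word}=\omega]+\textstyle\sum_{a=0}^h\mu(a\omega). \]
So a read preserves $\mu$. The positions that begin with $j$ have total weight $\E[W_j]$.

The system state consists of the positions $\omega_1,\ldots,\omega_K$ and the order within each stack. Give it weight $\prod_k\mu(\omega_k)$. Consider the turn of session $k$, and fix the positions and relative order of the others. States where $k$ is not free do not move. States where $k$ is free correspond one-to-one with positions $\omega_k$. On these, the turn acts as a read and leaves $k$ free. Hence every turn preserves the weights.

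There are $K!/k_0!$ ways to arrange the sessions with $k_j$ of them in stack $j$ and $k_0$ outside the stacks. The total weight is thus $K!\,G_K$, where $G_k=G_k(s/\overline B,D+\eta)$. Normalizing gives an invariant law for the countable Markov chain observed at slot boundaries.

The initial state, in which every position is the letter 0, is reachable from every state. Indeed, fix possible values of $W_1,\ldots,W_h$ for the next word of each session. If these words had infinitely many zeros, all sessions would reach those zeros in finite time. For any sufficiently late slot, we can then choose each $W_0$ to leave exactly one zero unread at the start of that slot. These choices have positive probability because $Z$ has full support. So the invariant law is supported on the recurrent class of the initial state, and the ergodic theorem applies.

Session $k$ finishes a word on its turn when it is free and has one letter left. Such states have total weight $(K-1)!\,G_{K-1}$. The $K$ sessions together thus finish $G_{K-1}/G_K$ words per slot. By Lemma \ref{lem:causal}, files are delivered at this same rate. By the law of large numbers, the packet rate is $\overline BX(s/\overline B,D+\eta)$. Apply \eqref{eq:scale}.
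\end{IEEEproof}

\subsection{Correlated hops}

If the network is not tiered, a random mode makes the hops succeed in a correlated way, and the words are no longer independent. A drift argument handles this when there is no idle time.

\begin{theorem}\label{thm:corr}
Suppose $I=0$, and allow any correlation between hops within a slot. Let each session send one packet at a time, releasing the next when the previous one is delivered. Let each hop select any released packet waiting there. Then the $\liminf$ throughput is at least $X(s,0)$ with probability 1.
\end{theorem}
\begin{IEEEproof}
Let $Y_j$ count the crossings of hop $j$, and put $Y_0=Y_h+K$. The integer vectors $Y$ with $Y_0\geq Y_1\geq\cdots\geq Y_h$ form a lattice under coordinatewise minimum and maximum. Hop $j$ has a packet exactly when $Y_j<Y_{j-1}$.

In the reference network with $D=0$, a Poisson clock of rate $s_j$ replaces $Y_j$ by $\min\{Y_j+1,Y_{j-1}\}$. These maps are monotone and commute with the coordinatewise minimum. Fix the clocks, and let $\psi(Y)$ be the value of $Y_h$ at time $t$ when starting from $Y$. Then $\psi(Y\wedge Y')=\min\{\psi(Y),\psi(Y')\}$ and $\psi(Y\vee Y')\geq\max\{\psi(Y),\psi(Y')\}$. So $\psi$ is supermodular, and so is
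\[ \Psi(Y)=\lim_{t\to\infty}\big(\E_Y[Y_h(t)]-tX(s,0)\big). \]
The queue lengths form a finite irreducible chain. Hence this limit exists, $\Psi(Y)-Y_h$ is bounded, and Poisson's equation holds:
\[ \sum_{j:\,Y_j<Y_{j-1}}s_j\,[\Psi(Y+e_j)-\Psi(Y)]=X(s,0). \]

In the slotted system, suppose a set $J$ of nonempty hops succeeds. Supermodularity gives
\[ \Psi\Big(Y+\sum_{j\in J}e_j\Big)-\Psi(Y)\geq\sum_{j\in J}[\Psi(Y+e_j)-\Psi(Y)]. \]
The expectation of the right side depends only on the marginals $s_j$. Thus $\Psi$ has drift at least $X(s,0)$ on every slot. Its increments are bounded, so the martingale law of large numbers gives the result.
\end{IEEEproof}

\section{Multi-user file downloading}

\subsection{Randomized mode selection}

For a probability distribution $\theta$ on $\mathcal A$, define $s_{nj}(\theta)=\sum_\alpha\theta(\alpha)\phi_{nj}(\alpha)$. Consider the following linear program in $\theta$ and $x\geq0$:
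\begin{align}
\mbox{Max:}&~\textstyle\sum_nc_nx_n\label{eq:lp1}\\
\mbox{S.t.:}&~x_n\leq s_{nj}(\theta)\quad\forall n,j\label{eq:lp2}\\
&~x_nD_n\leq K\overline B_n\quad\forall n\label{eq:lp3}\\
&~\textstyle\sum_\alpha\theta(\alpha)p(\alpha)\leq\beta.\label{eq:lp4}
\end{align}

\begin{lemma}\label{lem:lp}
$\OPT$ is at most the value of \eqref{eq:lp1}--\eqref{eq:lp4}.
\end{lemma}
\begin{IEEEproof}
Fix a feasible policy. On each sample path, take a sequence of times along which the mode frequencies converge to some $\theta$ and the throughputs converge to some $x$. With probability 1, \eqref{eq:lp4} holds by feasibility and \eqref{eq:lp2} holds by the martingale law of large numbers. A session that receives $q$ packets in $t$ slots is idle for $qD_n/\overline B_n+o(t)$ of them, and this is at most $t$. Summing over the $K$ sessions gives \eqref{eq:lp3}.
\end{IEEEproof}

\begin{Alg}\label{alg:two}~
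\begin{itemize}
\item Compute an optimal solution $(\theta,x)$ of \eqref{eq:lp1}--\eqref{eq:lp4}. Ignore users with $x_n=0$.
\item In the tiered case, draw $\alpha_1,\ldots,\alpha_h$ on every slot independently from the marginals of $\theta$. Run Algorithm \ref{alg:one} for each user with $\eta=\epsilon$.
\item In the case of zero idle times, draw $\alpha$ on every slot independently from $\theta$. Use the rule of Theorem \ref{thm:corr} for each user.
\end{itemize}
\end{Alg}

The list $\mathcal A$ need not be explicit for this algorithm. Separation for the dual program is a max-weight problem, so a polynomial time max-weight routine suffices \cite{gls}. This covers the $M$-out-of-$N$ constraint of \cite{wei}.

\subsection{Performance analysis}

\begin{theorem}\label{thm:multi}
With probability 1, Algorithm \ref{alg:two} meets the power constraint. It gives each user $n$ throughput at least $(\chi(K)-\epsilon)x_n$ in the tiered case, and at least $\chi(0)x_n$ in the case of zero idle times.
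\end{theorem}
\begin{IEEEproof}
In a tiered network, replacing $\theta$ by the product of its marginals changes neither $s_{nj}$ nor the mean power, and it makes the hops independent. In both cases the power constraint follows from the law of large numbers.

Note that $x_n\leq1\leq\overline B_n$. By Theorem \ref{thm:single}, Lemma \ref{lem:concave}, and \eqref{eq:lp2}--\eqref{eq:lp3}, user $n$ of a tiered network gets at least
\[ x_n\,\chi\big(x_n(D_n+\epsilon)/\overline B_n\big)\geq x_n\,\chi(K+\epsilon). \]
With $c=1+\epsilon/K$ we have
\[ \chi(K+\epsilon)\geq X(\one/c,cK)=\chi(K)/c\geq\chi(K)-\epsilon. \]
For zero idle times, Theorem \ref{thm:corr} gives at least $X(x_n\one,0)=x_n\chi(0)$.
\end{IEEEproof}

Since $\epsilon$ is arbitrary, $\rho$ times the value of the program lies between $\rho\,\OPT$ and $\OPT$. This proves the positive statements of Theorem \ref{thm:main}.

\section{Optimality among polynomial time algorithms}

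The negative statements follow from the next theorem. Take $y$ close to $K$ for part (a), and $y=0$ for part (b). Part (b) is trivial when $h=1$.

\begin{theorem}\label{thm:hard}
Fix $K$, $h$, $\epsilon>0$, and a rational $y\in[0,K)$, with $h\geq2$ if $y=0$. Consider tiered networks with one-packet files, constant idle times, $c_n=1$, $\phi_{nj}\in\{0,1\}$, and no power cost. Given such a network and a number $\Lambda$, it is NP-hard to distinguish
\[ \OPT\geq\Lambda\quad\mbox{from}\quad\OPT\leq(\chi(y)+\epsilon)\Lambda. \]
For $y=0$ the idle times are zero. They may instead follow any fixed finite-mean distribution, if the first alternative is replaced by $\OPT\geq(1-\epsilon)\Lambda$.
\end{theorem}

The proof builds a network in which a hidden labeling serves every user periodically. Without such a labeling, different modes reach a typical user essentially independently. A scheduler can still repeat modes or bunch them together to suit users with one particular period. The network therefore has users with many different periods. For most of these periods, neither device improves on Poisson service.

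\subsection{Preliminaries on label cover}

A \emph{label cover} instance is a bipartite graph on $V\cup U$ that is regular on each side, together with label sets $\Sigma_V,\Sigma_U$ and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. A labeling $\ell$ satisfies the edge $(v,u)$ if $\pi_{vu}(\ell(v))=\ell(u)$.

\begin{theorem}[\cite{almss}\cite{raz}; see \cite{feige} for regularity]
For each $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\delta$ of them.
\end{theorem}

\subsection{Construction of the network}

The construction uses integers $b,L,m\geq2$ and a number $\delta>0$. They are constants chosen in this order, with $b,L,m$ large and $\delta$ small. Require $b>h$ and $(K-y)b\geq h$. If $y>0$, also require that $d=yb$ be an integer greater than $h$. If $y=0$, let $d=h+1$. Define
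\[ P_i=bL^i~~(1\leq i\leq m),\quad T=P_m,\quad R=\lceil1/\delta\rceil. \]
A \emph{round} consists of $Q=|V|^R$ slots.

A \emph{layer} is a pair $(r,j)$ with $r\in\mathbb Z_T$ and $1\leq j\leq h$. A \emph{group} consists of a vertex $u\in U$ and, for each layer, a tuple $w_{r,j}\in V^R$ with a designated coordinate that is a neighbor of $u$. Let $\mathcal G$ be the set of all groups.

A uniformly random group can be drawn as follows. Pick $u$ uniformly. Independently for each layer, plant a uniform neighbor of $u$ in a uniform coordinate, and fill the other coordinates uniformly from $V$. By regularity, each $w_{r,j}$ is uniform on $V^R$.

The network is as follows:
\begin{itemize}
\item For each group $e$, each \emph{scale} $i\in\{1,\ldots,m\}$, and each function $g:\Sigma_U\to\mathbb Z_T$, there are $P_i$ users of type $(e,i,g)$. Their idle time is $yP_i$ rounds.
\item The modes of tier $j$ are the triples $(r,w,\ell)\in\mathbb Z_T\times V^R\times\Sigma_V^R$.
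\item Playing $(r,w,\ell)$ in tier $j$ gives a \emph{mark} to every group with $w_{r,j}=w$. The mark has hop $j$, layer $(r,j)$, and \emph{color} $\sigma=\pi_{vu}(\ell_a)$. Here $a$ is the designated coordinate and $v=w_a$.
\item The mark is an \emph{opportunity} for users of type $(e,i,g)$ in that group if $g(\sigma)\equiv r\pmod{P_i}$. Set $\phi_{nj}=1$ for these users, and $\phi_{nj}=0$ for all others.
\end{itemize}
The network has polynomial size. Let
\[ \Lambda=m\,|\mathcal G|\,T^{|\Sigma_U|}/Q. \]
This is the total throughput when each user of scale $i$ receives one packet every $P_i$ rounds.

\begin{lemma}\label{lem:yes}
A yes-instance gives the first alternative of Theorem \ref{thm:hard}.
\end{lemma}
\begin{IEEEproof}
Extend a satisfying labeling $\ell$ to tuples coordinatewise. In round $q$, let tier $j$ play $(q-j\bmod T,w,\ell(w))$ once for each $w\in V^R$. Every mark of a group then has color $\ell(u)$. A user of type $(e,i,g)$ has an opportunity at hop $j$ in every round $q\equiv g(\ell(u))+j\pmod{P_i}$.

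A packet that starts in round $q$ arrives in round $q+h-1$. Its session is ready again by round $q+h+yP_i\leq q+KP_i$. Using the sessions in rotation delivers one packet every $P_i$ rounds.

For $y=0$ with random idle times of fixed mean $D$, use one session per user. An idle time $I$ makes it miss at most $I/(P_i-h)$ opportunities at hop 1. The throughput is at least $\Lambda/(1+D/(b-h))$, which exceeds $(1-\epsilon)\Lambda$ for large $b$.
\end{IEEEproof}

\subsection{Comparison with Poisson service}

We first bound what one user can receive in $L$ consecutive time cells, given $z_j(c)$ opportunities at hop $j$ in cell $c$. A \emph{trip} is a sequence $c_1\leq\cdots\leq c_h$ in $\{1,\ldots,L\}$. It \emph{occupies} the integers $c_1,\ldots,c_h+d-1$. Let $f(z)$ be the largest size of a multiset of trips such that at most $z_j(c)$ trips have $c_j=c$, and no integer is occupied by more than $K$ trips.

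\begin{lemma}\label{lem:f}
The function $f$ has the following properties:
\begin{enumerate}
\item $0\leq f\leq KL$, and raising one entry of $z$ by 1 raises $f$ by 0 or 1.
\item $f$ extends to a concave function of real $z\geq0$.
\item If the entries $z_j(c)$ are independent Poisson variables with means $s_j$, then
\[ \E[f(z)]\leq(L+h)X(s,d-h)+K. \]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix A.
\end{IEEEproof}

A \emph{pattern} is a placement of at most $hJ$ marks in $J$ rounds, where $J$ is a multiple of $L^{m+1}$. Each mark has a hop and a color, and marks of equal color have equal hops. Divide the rounds into consecutive \emph{$i$-cells} of $L^i$ rounds, so that each $(i+1)$-cell consists of $L$ $i$-cells.

At scale $i$, \emph{keep} each color independently with probability $1/P_i$. For an $(i+1)$-cell $C$, let $z^C_j(c)$ count the kept marks with hop $j$ in its $c$-th $i$-cell. Define
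\[ S_i=\frac{P_i}{J}\sum_C\E[f(z^C)]. \]
The next lemma is the main step of the proof.

\begin{lemma}\label{lem:poisson}
Every pattern satisfies
\[ \frac1m\sum_{i=1}^mS_i\leq\Big(1+\frac hL\Big)\chi\Big(\frac{d-h}b\Big)+\frac{Kb}L+\gamma_m, \]
where $\gamma_m$ does not depend on the pattern, and $\gamma_m\to0$ as $m\to\infty$ with $K,h,b,L$ fixed.
\end{lemma}
\begin{IEEEproof}
Pick a uniformly random round and let $C_i$ be its $i$-cell. Then $S_i=(b/L)\E[f(z)]$ with $z=z^{C_{i+1}}$. Let $L^iM^i_j$ be the number of marks with hop $j$ in $C_i$, and let $L^i\Delta_i$ be the expected number of colors in $C_i$. For each $j$, the sequence $M^{m+1}_j,\ldots,M^1_j$ is a nonnegative martingale. Also $\sum_j\E[M^i_j]\leq h$ and $0\leq\Delta_{i+1}\leq\Delta_i\leq h$.

We modify $z$ in four steps. The \emph{cost} of a step is the amount by which it can lower $\E[f(z)]$.

\emph{Step 1: Remove distant repetitions.} Call a color \emph{spread} if it appears in more than one $i$-cell of $C_{i+1}$. The expected number of spread colors is at most $L^{i+1}(\Delta_i-\Delta_{i+1})$. Deleting them changes $z$ only if one of them is kept. The cost is at most $KL^2(\Delta_i-\Delta_{i+1})$, which sums over $i$ to at most $KL^2h$.

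\emph{Step 2: Separate nearby repetitions.} Each remaining color adds $a\xi$ to a single entry of $z$, where $a$ is its multiplicity and $\xi$ is Bernoulli. For independent copies $\xi_1,\ldots,\xi_a$ and any concave $\varphi$,
\[ \E[\varphi(\xi_1+\cdots+\xi_a)]\geq\frac1a\sum_{t=1}^a\E[\varphi(a\xi_t)]=\E[\varphi(a\xi)]. \]
So it costs nothing to give every mark its own independent coin, one color at a time. By monotonicity, it also costs nothing to restore the deleted marks with independent coins.

\emph{Step 3: Replace coins by Poisson variables.} A Bernoulli variable of mean $q$ can be coupled so that it exceeds a Poisson variable of mean $q$ with probability $q-1+e^{-q}\leq q^2$. The cost is at most $hL^{i+1}/P_i^2\leq hL^{1-i}$, which sums to at most $2h$.

\emph{Step 4: Equalize the means.} Given $C_{i+1}$, the entries are now independent Poisson variables. The mean of entry $(j,c)$ is the value of $M^i_j/b$ on the $c$-th $i$-cell. Change it to $M_j^{i+1}/b$. Two Poisson variables can be coupled to differ with probability at most the difference of their means. So the cost is at most
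\begin{equation}\label{eq:cost}
KL^2\sum_j\E\big[\min\{1,|M^i_j-M^{i+1}_j|\}\big].
\end{equation}
Fix $j$ and write $\zeta_i=M^i_j-M^{i+1}_j$. For all real $x$ we have $e^{-x}-1+x\geq\frac13\min\{1,x^2\}$. The martingale property then gives
\[ \E\big[e^{-M^i_j}\big]-\E\big[e^{-M^{i+1}_j}\big]\geq\tfrac13\E\big[e^{-M_j^{i+1}}\min\{1,\zeta_i^2\}\big]. \]
The left sides sum to at most 1. For $A>0$, split according to whether $M^{i+1}_j>A$. The Markov and Cauchy--Schwarz inequalities give
\[ \frac1m\sum_{i=1}^m\E[\min\{1,|\zeta_i|\}]\leq\frac hA+\sqrt{\frac{3e^A}m}. \]
Taking $A=\frac12\ln m$ shows that the average of \eqref{eq:cost} over $i$ tends to 0.

After these steps, part 3 of Lemma \ref{lem:f} applies with $s=M^{i+1}/b$. Since $X$ is concave, symmetric, and nondecreasing,
\[ \E[X(M^{i+1}/b,d-h)]\leq X(\one/b,d-h)=\frac1b\chi\Big(\frac{d-h}b\Big). \]
Multiply by $b/L$, average over $i$, and collect the costs in $\gamma_m$.
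\end{IEEEproof}

\subsection{Throughput of no-instances}

Fix a no-instance and any sequence of modes on an interval of $H=mL^{m+1}$ rounds. Each play marks a fraction $1/Q$ of the groups, so a group receives $hH$ marks on average. Let $n_j$ be its number of marks with hop $j$. Call a group \emph{bad} if two of its marks have the same color and different layers, and \emph{good} otherwise.

\begin{lemma}\label{lem:bad}
For a uniformly random group, $\Pr[\mathrm{bad}]\to0$ as $\delta\to0$. If $h\geq2$, then also $\E[\min\{n_1,n_2\}1_{\mathrm{bad}}]\to0$. For fixed $h,b,L,m$, both limits are uniform over no-instances and mode sequences.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix B.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
Let $F(e,i,g)$ be the largest number of packets that a user of type $(e,i,g)$ can receive in the interval, from any initial state. Define
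\[ \Theta=\frac1m\sum_{i=1}^m\frac{P_i}{|\mathcal G|H}\sum_{e\in\mathcal G}\E_g[F(e,i,g)], \]
with $g$ uniform. The throughput over the interval is at most $\Theta\Lambda$. By Lemma \ref{lem:yes}, it suffices to show $\Theta\leq\chi(y)+\epsilon$.

In a good group, each color $\sigma$ belongs to one layer $(r,j)$. Its marks are opportunities exactly when $g(\sigma)\equiv r\pmod{P_i}$. These events have probability $1/P_i$ and are independent over colors, as in the definition of $S_i$. There are two cases.

\emph{Case $y>0$.} Delete the marks of bad groups. Lay the intervals of all groups end to end, treating colors of different groups as distinct. This is a pattern with $J=|\mathcal G|H$.

The idle time at scale $i$ is the length of $d$ $i$-cells. So the packets of one session that travel entirely within an $(i+1)$-cell $C$ give trips that occupy disjoint sets. Each session receives at most one other packet in $C$. Hence a user in a good group receives at most $f(z^C)+K$ packets in $C$, and any user receives at most $KL+K$. Lemma \ref{lem:poisson} gives
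\[ \Theta\leq\Big(1+\frac hL\Big)\chi\Big(y-\frac hb\Big)+\frac{2Kb}L+\gamma_m+2Kb\Pr[\mathrm{bad}]. \]

\emph{Case $y=0$.} Here we use only the order of the marks, so the bound holds for any idle times. Sort the marks of each good group by slot, and place them in artificial rounds, $h$ per round. Pad each group with empty rounds to a multiple of $L^{m+1}$, and concatenate the groups. After further padding, this is a pattern with $J=|\mathcal G|H(1+1/m)$. The crossings of one session occur in distinct slots, so their order is preserved.

Set aside any packet whose hop-1 mark has a kept hop-$h$ mark of its group in the same $i$-cell or in the $d-1$ preceding $i$-cells. There are at most $hJ\cdot dhL^i$ pairs of marks in this relative position. The two marks of a pair have different colors, because $h\geq2$ and the group is good. Both are kept with probability $1/P_i^2$. Summed over groups, the expected number of packets set aside is therefore at most $(J/P_i)h^2d/b$.

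The remaining packets of a session give trips that occupy disjoint sets. So they obey the bound $f(z^C)+K$ of the first case.

For a bad group, every mark is still an opportunity with probability $1/P_i$. This gives $\E_g[F]\leq K+\min\{n_1,n_2\}/P_i$. Using Lemma \ref{lem:poisson} and $\chi(1/b)\leq\chi(0)$,
\begin{align*}
\Theta\leq{}&\Big(1+\frac1m\Big)\Big[\Big(1+\frac hL\Big)\chi(0)+\frac{2Kb}L+\gamma_m+\frac{h^2d}b\Big]\\
&+\frac{KT\Pr[\mathrm{bad}]+\E[\min\{n_1,n_2\}1_{\mathrm{bad}}]}H.
\end{align*}

In both cases, choose $b$ large, then $L$ large, then $m$ large, and finally $\delta$ small. By Lemma \ref{lem:bad} and continuity of $\chi$, this gives $\Theta\leq\chi(y)+\epsilon$.
\end{IEEEproof}

The bound for no-instances holds on every interval of $HQ$ slots, which is a polynomial number. So the theorem also limits schedulers. Suppose a deterministic scheduler uses polynomial time per slot, and its running average exceeds $(\chi(y)+\epsilon)\OPT$ on all horizons beyond a polynomial bound. Simulating it would solve label cover.

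\section{Numerical values}

Table \ref{tab:values} lists the threshold of Theorem \ref{thm:main}(a), computed from \eqref{eq:chi}. For $K=1$ it is $1/(h+1)$. For $h=1$, the loss $1-\chi(K)$ is the Erlang loss probability at critical load, which is asymptotic to $\sqrt{2/(\pi K)}$. Halving this loss takes a window about four times as large.

Without idle times the loss falls faster in $K$. By Theorem \ref{thm:main}(b), and assuming P${}\neq{}$NP, a guarantee of 90\% is possible exactly when $K\geq9(h-1)$.

\begin{table}[htbp]
\centering
\caption{The threshold $\chi(K)$ for tiered networks}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|}
\hline
&$K=1$&$K=2$&$K=3$&$K=4$\\ \hline
$h=1$&$1/2$&$3/5$&$17/26$&$71/103$\\
$h=2$&$1/3$&$4/9$&$27/53$&$128/231$\\
$h=3$&$1/4$&$5/14$&$39/92$&$206/437$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

When users wait for their files, scheduling is hard even if the max-weight problem is trivial. For tiered networks, and for general networks without idle times, the exact approximation threshold is the throughput of a classical closed network. Independent random modes approach it, and no polynomial time algorithm has a better worst-case ratio unless P${}={}$NP.

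Two cases are not settled here. For networks that are not tiered and have idle times, $\chi(K)$ is only shown to be an upper bound. For tiered networks with geometric idle times, the threshold is only located between $\chi(K)$ and $\chi(0)$.

\section*{Appendix A---Proof of Lemma \ref{lem:f}}

\emph{Part 1.} Every trip occupies an integer in $\{1,\ldots,L\}$, so $f\leq KL$. Raising an entry keeps every family feasible. Lowering it by 1 forces the removal of at most one trip.

\emph{Part 2.} For a feasible family, let $Y_j(c)$ count the trips with $c_j\leq c$, so that $Y_j(c)=0$ for $c\leq0$. For $1\leq c\leq L$,
\begin{gather*}
0\leq Y_j(c)-Y_j(c-1)\leq z_j(c),\\
Y_{j+1}(c)\leq Y_j(c),\qquad Y_1(c)\leq Y_h(c-d)+K.
\end{gather*}
Conversely, an integer solution of this system defines trips $c_j(a)=\min\{c:Y_j(c)\geq a\}$ for $1\leq a\leq Y_h(L)$. These values are nondecreasing in $a$ and $j$, they respect $z$, and
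\begin{equation}\label{eq:order}
c_1(a+K)\geq c_h(a)+d.
\end{equation}
So the trips form a feasible family. Thus $f(z)$ is the maximum of $Y_h(L)$ over integer solutions.

Each constraint bounds a difference of two variables by an integer. Rounding every variable up therefore preserves feasibility. Hence $f(z)$ is also the maximum over real solutions, which is concave in $z$.

\emph{Part 3.} If some $s_j=0$ then $f=0$. Otherwise, take independent Poisson processes of rates $s_j$, and let $z_j(c)$ count the points of process $j$ in $(c+j-2,c+j-1]$. Take the ordered optimal trips from part 2. Assign to trip $a$ a point $t_j(a)$ counted by $z_j(c_j(a))$, with $t_j(a)$ strictly increasing in $a$. The choice of intervals and \eqref{eq:order} give
\begin{gather*}
0<t_1(a)<\cdots<t_h(a)\leq L+h,\\
t_1(a+K)>t_h(a)+d-h.
\end{gather*}

Run the stationary reference network with delay $d-h$. Let the first customer at server $j$, if any, depart at each point of process $j$. A \emph{pass} consists of $h$ services followed by the delay. Customers never overtake, so the passes can be numbered in order, with passes $1,\ldots,K$ in progress at time 0. Pass $a+K$ begins when pass $a$ ends.

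We claim that pass $a$ leaves server $j$ by time $t_j(a)$, for each $a\leq f(z)$. Use induction on $a$ and then on $j$. By the inequalities above, pass $a$ reaches server $j$ before $t_j(a)$, and all earlier passes leave that server before $t_j(a)$. So if pass $a$ is still there, it departs at this point.

Hence at least $f(z)-K$ customers leave server $h$ during $(0,L+h]$. The expected number of such departures is $(L+h)X(s,d-h)$.

\section*{Appendix B---Proof of Lemma \ref{lem:bad}}

For $w\in V^R$, let $\mathcal L(w)$ be the set of labels played with $w$ during the interval, in any layer. Its average size is at most $hH$. Fix two distinct layers of a random group, with tuples $w$ and $w'$, and let $A=\delta^{-1/3}$. The probability that either list is larger than $A$ is at most $2hH/A$. Let $q$ be the probability that both lists have size at most $A$ and the two layers share a color.

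Label each $v\in V$ as follows. Plant $v$ in a random coordinate of an otherwise random tuple $w$, choose a uniform element of $\mathcal L(w)$, and take its entry in that coordinate. Use any label if the list is empty. Label each $u\in U$ by repeating this independently for a random neighbor $v'$ and applying $\pi_{v'u}$.

For a random edge, the two planted tuples have the same joint law as two layers of a random group. So the edge is satisfied with probability at least $q/A^2$. Thus $q\leq A^2\delta$, and a union bound over pairs of layers gives
\begin{equation}\label{eq:bad}
\Pr[\mathrm{bad}]\leq(hT)^2(2hH+1)\delta^{1/3}.
\end{equation}

For the second claim, let $S\subseteq V^R$ have density $\kappa$. Let $\psi_a(v)$ be the probability that a uniform tuple lies in $S$, given that its $a$-th coordinate is $v$. The coordinates are independent, so Bessel's inequality gives $\sum_a\mathrm{Var}(\psi_a)\leq\kappa$. Given its planted vertex $v$, the tuple of a layer lies in $S$ with probability $\frac1R\sum_a\psi_a(v)$. By convexity, this function has variance at most $\kappa/R$.

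Two layers are independent given their planted vertices. For a second set $S'$ of density $\kappa'$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:mix}
\Pr[w\in S,\,w'\in S']\leq\kappa\kappa'+\frac{\kappa+\kappa'}{2R}.
\end{equation}

Let $n_{r,j}$ be the number of marks in layer $(r,j)$. It is a function of $w_{r,j}$ with mean at most $H$. Apply \eqref{eq:mix} to the events $n_{r,1}>x$ and $n_{r',2}>x$. Markov's inequality gives $\kappa\kappa'\leq H^2/x^2$. Integrating over $x>A'$, for any $A'>0$, gives
\[ \E\big[(\min\{n_{r,1},n_{r',2}\}-A')^+\big]\leq H^2/A'+H/R. \]
Since $\min\{n_1,n_2\}\leq\sum_{r,r'}\min\{n_{r,1},n_{r',2}\}$,
\[ \E[\min\{n_1,n_2\}1_{\mathrm{bad}}]\leq T^2\Big(A'\Pr[\mathrm{bad}]+\frac{H^2}{A'}+\frac HR\Big). \]
Take $A'=\delta^{-1/6}$. By \eqref{eq:bad} and $R\geq1/\delta$, the right side tends to 0.

\end{document}
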